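# Beyond the root-n rate: embedding weighted graphs with unknown, stochastically ordered weight distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral embedding places the nodes of a weighted graph with errors of order $n^{-1/2}$. We show that this rate can be improved by a power of $n$ when the weight distribution has a hard boundary, without knowing that distribution. In our model each weight has sub-exponential tails, and its law is stochastically increasing in its mean, an indefinite inner product of two latent positions. The positions have a positive Lipschitz density on a convex body in dimension at least two, away from the origin. We give a polynomial-time refinement of spectral embedding that chooses a different thresholded representation of the weights at each fitted value and reports a valid bound on its own error. Suppose the weight laws also have monotone likelihood ratio, are not all mutually singular, and are comparably informative across the range of means. Then every node is located, up to logarithmic factors, as accurately as by an oracle who knows the weight laws and all other positions. This rate is determined by Chernoff information, and it equals $n^{-1}$ for centred uniform or exponential noise. For boundaries of order $\gamma\in(0,2]$ we find the minimax rate $n^{-1/\max(\gamma,1)}$, again up to logarithmic factors.

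## 1 Introduction

Spectral embedding turns a symmetric data matrix into a point cloud, with one point for each row. If the expected matrix has low rank, the points estimate latent positions, and their errors are asymptotically Gaussian on the scale $n^{-1/2}$ (Rubin-Delanchy et al., 2022).

With real-valued entries, the analyst must also decide how to represent the data: as raw values, logarithms or indicators of exceeding a threshold, for example. Gallagher et al. (2019) made this a mathematical question by comparing representations through the Chernoff information of the limiting Gaussians, a criterion due to Tang and Priebe (2018). Gallagher et al. (2024) extended the limit theory from block models to general latent positions. Their comparisons lead to a larger question. How much can be gained by representing the weights well, and can it be gained without knowing their distribution?

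The answers we know of concern constants. One-step and weighted estimators reduce the limiting covariance (Xie and Xu, 2023; Xie and Wu, 2022). For smooth additive noise, applying the score function to the entries improves spectral methods (Perry et al., 2018), and the score can be learned (Montanari et al., 2018). Recent uniform bounds remain on the scale $n^{-1/2}$ in dense graphs (Tang and Cape, 2025), which is the minimax scale for binary edges (Yan and Levin, 2023).

Weights, however, can have infinite Fisher information. In location and regression problems, a density with a hard boundary permits rates faster than $n^{-1/2}$ (Ibragimov and Has'minskii, 1981; Smith, 1994), and adaptation to such rates has been studied by Baraud et al. (2017), Kao et al. (2024) and Compton and Valiant (2025). A graph adds two obstacles. The covariates in the regression for one node are the positions of the others, so their errors blur the boundary on exactly the scale that has to be resolved. Fitting all positions together is a non-convex problem of growing dimension. We know of no earlier polynomial-time guarantee of a faster power of $n$ for continuously distributed positions, even under known uniform noise.

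Here we give such a guarantee. Theorem 1 bounds the error at every node, for an arbitrary unknown stochastically increasing family of weight laws, by the resolution at which thresholding can tell two of the laws apart, with a floor of $1/n$ up to logarithms. Theorem 2 shows that this matches an oracle lower bound, up to logarithms, for non-singular homogeneous families with monotone likelihood ratio. These include all additive log-concave noise. Theorem 3 determines the minimax exponent for weights with a boundary of any order up to two.

The method borrows several ideas. Smoothing an irregular problem before linearising it appears in Gupta et al. (2022), and iteration with a shrinking bandwidth in Hristache et al. (2001). That a likelihood ratio threshold retains information up to a logarithm is due to Bhatt et al. (2021) and Pensia et al. (2024). The main new step is to show that the errors at the other nodes nearly cancel, whichever thresholds the data select.

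The results concern dense graphs whose positions have a density in dimension at least two, so they do not cover block models with finitely many positions. They are asymptotic, and the powers of $\log n$ are large.

## 2 Embedding with unknown weight distributions

### 2.1 The model

Fix $d=p+q\ge2$. Let $\mathbf J=\mathrm{diag}(1,\dots,1,-1,\dots,-1)$ have $p$ positive entries, and let $\mathbb O(p,q)=\{\mathbf Q:\mathbf Q^\top\mathbf J\mathbf Q=\mathbf J\}$. The following is a case of the model of Gallagher et al. (2024).

**Definition 1** (Weighted dot product graph). Let $F$ be a distribution on $\mathcal X\subset\mathbb R^d$ and put $\mathcal T=\{x^\top\mathbf Jy:x,y\in\mathcal X\}$. For $t\in\mathcal T$, let $H(t)$ be a distribution on $\mathbb R$ with mean $t$. Draw $X_1,\dots,X_n$ independently from $F$ and set $t_{ij}=X_i^\top\mathbf JX_j$. Given the positions, the symmetric matrix $\mathbf W$ has zero diagonal and independent entries $W_{ij}\sim H(t_{ij})$ for $i<j$.

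**Assumption 1.** For a constant $M\ge1$:

1. The set $\mathcal X$ is compact and convex, contains a ball of radius $1/M$, and lies in $\{1/M\le|x|\le M\}$. On $\mathcal X$, the density $f$ of $F$ is $M$-Lipschitz with values in $[1/M,M]$.
2. For all $t\in\mathcal T$, $\int e^{|w|/M}H(t)(dw)\le2$.
3. The family $H$ is stochastically increasing: $H(t)\{(w,\infty)\}$ is non-decreasing in $t$ for each $w$.

Part 1 holds, for example, in a full-rank degree-corrected mixed membership model whose node parameters have a positive Lipschitz density, with degree parameters in a compact subinterval of $(0,\infty)$. Part 3 holds for any additive noise and any non-negative multiplicative noise. The laws $H(t)$ need not have densities or depend smoothly on $t$.

### 2.2 Spectral embedding with local thresholds

**Definition 2** (Adjacency spectral embedding). For a symmetric matrix, let $\hat{\boldsymbol\Lambda}$ hold the $d$ eigenvalues of greatest magnitude, positive ones first, and let $\hat{\mathbf U}$ hold their orthonormal eigenvectors. The embedded points are the rows of $\hat{\mathbf X}=\hat{\mathbf U}|\hat{\boldsymbol\Lambda}|^{1/2}$.

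Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals one on $[-3,3]$ and vanishes outside $(-4,4)$. Set
$$
L=\log n,\quad \varepsilon=L^{-24},\quad \eta=\varepsilon/L,\quad \rho=\varepsilon^5,\quad \tau=\varepsilon^{-2}n^{-1/2},\quad \delta_{\min}=\varepsilon^{-5d-11}/n .
$$
These values are chosen to simplify the proof and are not recommendations for practice. A *half-line* may be open or closed and may point in either direction.

**Algorithm 1** Spectral embedding refined by local thresholds

**Input:** Weighted adjacency matrix $\mathbf W$, dimension $d$.

1. *Split.* Put each pair of nodes, independently, into batch $m\in\{0,1,\dots\}$ with probability $\eta(1-\eta)^m$.

2. *Pilot.* Let $\hat{\mathbf X}$ be the spectral embedding of the matrix equal to $W_{ij}/\eta$ on batch 0 and zero elsewhere. Read $\mathbf J$ from the signs of its eigenvalues. Group the nodes according to which cube of a grid of side $\rho$ contains $\hat X_i$. Call a group *large* if it has at least $\rho^{d+1}n$ members. Set $\tilde{\mathbf X}=\hat{\mathbf X}$ and $\delta=\varepsilon^{-3}n^{-1/2}$.

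3. For $m=1,2,\dots$, while $\delta\ge\delta_{\min}$:

   (a) *Recentre.* Obtain $\mathbf X'$ from $\tilde{\mathbf X}$ by translating each large group so that its mean agrees with its mean in $\hat{\mathbf X}$. Put $t'_{ij}=X_i'^\top\mathbf JX'_j$ and $b=L^{12}\delta$. For integers $k$, define the bin $V_k=[(k-\frac12)b,(k+\frac12)b)$.

   (b) *Choose thresholds.* Let $\hat H_k$ be the empirical law of the weights in batch $2m-1$ with $t'_{ij}\in V_k$. Consider each $k$ for which the four bins $k\pm2$, $k\pm6$ each hold at least $N_0=\eta n^2b/L$ of these weights. Choose a half-line $I_k$, with an observed weight as its endpoint, to maximise
   $$\big|\hat H_{k+2}(I)^{1/2}-\hat H_{k-2}(I)^{1/2}\big|.$$
   Call $k$ *active* if $|\hat H_{k+6}(I_k)^{1/2}-\hat H_{k-6}(I_k)^{1/2}|\ge\tau$, and then put
   $$\psi_k(w)=\mathbb 1(w\in I_k)/z_k,\qquad z_k=\hat H_{k+6}(I_k)-\hat H_{k-6}(I_k).$$

   (c) *Transform.* Write $\omega_k(t)=\omega(t/b-k)$ and $\dot\omega_k(t)=\omega'(t/b-k)$. Let $\bar\psi_k$ be the mean of $\psi_k(W_{ij})$ over batch $2m$, weighted by $\omega_k(t'_{ij})$, with $0/0=0$. For pairs in that batch, summing over active $k$, put
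   $$R_{ij}=\sum_k\omega_k(t'_{ij})\{\psi_k(W_{ij})-\bar\psi_k\},\qquad S_{ij}=-\sum_k\dot\omega_k(t'_{ij})\{\psi_k(W_{ij})-\bar\psi_k\}.$$
   Set both to zero for other pairs, and compute
   $$u_i=\frac1{\eta n}\sum_jR_{ij}X'_j,\qquad \mathbf D_i=\frac1{\eta n}\sum_jS_{ij}X'_jX_j'^\top .$$

   (d) *Update or stop.* If some $\mathbf D_i$ has an eigenvalue below $L^{-4}$, leave the loop. Otherwise set $\tilde X_i=X'_i+b\mathbf J\mathbf D_i^{-1}u_i$ for all $i$, and halve $\delta$.

**Output:** Positions $\tilde X_1,\dots,\tilde X_n$ and radius $\hat\delta=\delta$.

Beyond one eigendecomposition, the algorithm takes $O(n^2\log n)$ operations. Only the pilot uses the numerical values of the weights. All later steps depend only on their order.

### 2.3 Uniform error bound

The separation that one threshold can achieve between two weight laws is
$$
\sigma(t,t')=\sup_{I\text{ a half-line}}\big|H(t)(I)^{1/2}-H(t')(I)^{1/2}\big| .
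$$
Define the corresponding resolution by
$$
r_n(H)=\inf\big\{r>0:\ n\,\sigma(t,t')^2\ge(\log n)^{100}\text{ for all }t,t'\in\mathcal T\text{ with }|t-t'|\ge r\big\}.
$$

**Theorem 1** (Adaptive error bound). *Let $d\ge2$ and $c_d=24(5d+11)$. With probability tending to one, uniformly over all $(F,H)$ satisfying Assumption 1, there is a matrix $\mathbf Q\in\mathbb O(p,q)$, with norm bounded in terms of $d$ and $M$, such that the output of Algorithm 1 satisfies*
$$
\max_i|\tilde X_i-\mathbf Q^\top X_i|\ \le\ \hat\delta\ \le\ \max\Big\{r_n(H),\ \frac{(\log n)^{c_d}}n\Big\}.
$$
*On this event, $\max_{i,j}|\tilde X_i^\top\mathbf J\tilde X_j-t_{ij}|$ is at most a constant times $\hat\delta$.*

The first inequality makes $\hat\delta$ a simultaneous confidence radius over the whole class. The second shows that this radius adapts to $H$. By uniformity, $F$ and $H$ may change with $n$.

### 2.4 Example: uniform noise

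Let $H(t)$ be uniform on $[t-\frac12,t+\frac12]$. For $t<t'$, the half-line $(-\infty,t'-\frac12)$ has mass $\min(t'-t,1)$ under $H(t)$ and none under $H(t')$. Hence $r_n(H)\le(\log n)^{100}/n$ for large $n$, and Algorithm 1 locates every node to within $n^{-1+o(1)}$. The spectral embedding of $\mathbf W$ has errors of exact order $n^{-1/2}$, by the central limit theorem of Gallagher et al. (2024).

A given threshold is this informative only for pairs whose lower boundary lies next to it. That is why the representation must change with the fitted value.

## 3 The best possible rate

### 3.1 Chernoff information

For two weight laws with densities $p_t,p_{t'}$ relative to a common measure, define the Chernoff information, Bhattacharyya divergence and squared Hellinger distance by
$$
\mathrm{Ch}(t,t')=\sup_{0<s<1}\Big(-\log\int p_t^sp_{t'}^{1-s}\Big),\qquad \beta(t,t')=-\log\int\sqrt{p_tp_{t'}},\qquad h(t,t')^2=\int(\sqrt{p_t}-\sqrt{p_{t'}})^2 .
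$$
The function in the supremum is concave and non-negative, so
$$
\beta\le\mathrm{Ch}\le2\beta,\qquad\text{while}\qquad h^2=2(1-e^{-\beta}). \tag{1}
$$
We apply Chernoff information to the weights themselves, so it does not depend on their representation. Put
$$
\delta_n(H)=\sup\{r\ge0:\ \mathrm{Ch}(t,t')\le1/n\text{ for all }t,t'\in\mathcal T\text{ with }|t-t'|\le r\}.
$$
Le Cam's two-point argument gives the following bound.

**Lemma 1** (Oracle lower bound). *Under Assumption 1 there is $c>0$ such that any estimates $\tilde t_{1j}$, even if computed with knowledge of $F$, $H$ and $X_2,\dots,X_n$, satisfy*
$$
\liminf_{n\to\infty}P\Big\{\max_{j\ge2}|\tilde t_{1j}-t_{1j}|\ge c\,\delta_n(H)\Big\}\ge\frac1{30}.
$$

An embedding gives estimates of the $t_{ij}$ through inner products, so this also bounds the accuracy of any embedding.

### 3.2 Optimality under monotone likelihood ratio

The family $H$ has *monotone likelihood ratio* if it has densities with $p_t(w)p_{t'}(w')\ge p_t(w')p_{t'}(w)$ whenever $t<t'$ and $w<w'$. Such a family is stochastically increasing. We call $H$ *homogeneous* if, for some $\kappa$, we have $h(t,t')\le\kappa h(s,s')$ whenever $|t-t'|=|s-s'|$.

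**Lemma 2** (Thresholds and superadditivity). *Under monotone likelihood ratio,*

1. *$h^2\le2\sigma^2\log(e/\sigma^2)$ for every pair $t,t'$;*
2. *$\beta(t_1,t_3)\ge\beta(t_1,t_2)+\beta(t_2,t_3)$ for $t_1<t_2<t_3$.*

Part 1 is a form of the inequality of Pensia et al. (2024), and part 2 follows from the composition formula of Karlin (1968). Together they connect the bounds in Theorem 1 and Lemma 1.

**Theorem 2** (Oracle rate without knowing the weight laws). *Let $d\ge2$ and fix $(F,H)$ satisfying Assumption 1. Suppose $H$ is homogeneous, has monotone likelihood ratio, and has two distinct members that are not mutually singular. Then there are $c,C>0$ with $c/n\le\delta_n(H)\le C/\sqrt n$ for large $n$. With probability tending to one, and with $\mathbf Q$ as in Theorem 1,*
$$
\max_i|\tilde X_i-\mathbf Q^\top X_i|\le C(\log n)^{c_d}\,\delta_n(H).
$$

#### 3.2.1 Example: regular and irregular weights

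Every location family with a log-concave density meets the conditions on $H$. So do the families below, when $\mathcal T$ lies in the interior of their range of means.

| Weight law $H(t)$ | Order of $\delta_n(H)$ |
|---|---|
| Bernoulli, Poisson, or Gaussian with fixed variance | $n^{-1/2}$ |
| Exponential with mean $t$, that is, $-\log$ of a $\mathrm{Beta}(1/t,1)$ p-value | $n^{-1/2}$ |
| $t$ plus centred Gamma noise of shape $\gamma\in(1,2)$ | $n^{-1/\gamma}$ |
| $t$ plus centred exponential or uniform noise | $n^{-1}$ |
| Uniform on $[0,2t]$ | $n^{-1}$ |

The same algorithm, with the same tuning, attains each rate up to logarithms.

## 4 Application: weights with a hard boundary

Suppose the support of $H(t)$ has an endpoint that moves linearly with $t$, and the mass within distance $x$ of it is of order $x^\gamma$. The argument of Section 2.4 gives $\sigma(t,t')^2\ge c|t-t'|^\gamma$, whatever the shape of the rest of the distribution. Accordingly, let $\mathcal P_\gamma(M)$ contain all $(F,H)$ that satisfy Assumption 1 and
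$$
\sigma(t,t')^2\ge|t-t'|^\gamma/M\qquad\text{for all }t,t'\in\mathcal T .
$$
Neither homogeneity nor monotone likelihood ratio is required.

**Theorem 3** (Minimax rate). *Let $d\ge2$, $0<\gamma\le2$ and $\chi_n=n^{-1/\max(\gamma,1)}$.*

1. *With probability tending to one, uniformly over $\mathcal P_\gamma(M)$, Algorithm 1 satisfies*
$$\max_{i,j}|\tilde X_i^\top\mathbf J\tilde X_j-t_{ij}|\le(\log n)^{c_d+1}\chi_n.$$
2. *If $M$ is large enough in terms of $d$ and $\gamma$, there is $c>0$ such that every estimator satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal P_\gamma(M)}P\Big\{\max_{i,j}|\tilde t_{ij}-t_{ij}|\ge c\chi_n\Big\}\ge c .
$$

For $\gamma<1$, the oracle bound $\delta_n(H)$ is $O(n^{-1/\gamma})$, yet the minimax rate stays at $1/n$. The floor in Theorem 1 is therefore necessary up to logarithms. The obstruction is the common scale of the positions, which can be traded against a small change in the unknown weight law.

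## 5 Conclusion

The choice of representation can determine the rate at which a weighted graph is embedded. Under the conditions of Theorem 2, the best rate is set by the Chernoff information of the weights, and thresholds learned from the data attain it up to logarithms.

Several questions remain. We have not treated sparse graphs or dimension one, where the Fourier estimate in our proof fails. Thresholds need not be optimal for densities with interior jumps. The logarithmic factors would have to be reduced substantially to obtain guarantees at realistic sample sizes.

## 6 Appendix

Throughout, $n$ is large. In Sections 6.1–6.4, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $d$ and $M$. "With high probability" means with probability tending to one uniformly under Assumption 1. The matrix norm $\|\cdot\|$ is the spectral norm. For a list of vectors $e=(e_1,\dots,e_n)$, write $\|e\|_\infty=\max_i|e_i|$ and $\|e\|_{\rm av}=(n^{-1}\sum_i|e_i|^2)^{1/2}$.

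### 6.1 The pilot embedding

Individual pilot errors are of order $n^{-1/2}$, but their averages over large groups are of order $n^{-1}$, up to logarithms.

**Lemma 3.** *With high probability, the pilot has signature $(p,q)$ and there is $\mathbf Q\in\mathbb O(p,q)$ with $\|\mathbf Q\|=\|\mathbf Q^{-1}\|\le C$ such that $Y_i=\mathbf Q^\top X_i$ satisfies*
$$
\max_i|\hat X_i-Y_i|\le CL^{52}n^{-1/2},\qquad\Big|\sum_{i\in G}(\hat X_i-Y_i)\Big|\le\varepsilon^{-5}\quad\text{for every group }G .
$$

*Proof.* Write the pilot matrix as $\mathbf A=\mathbf X\mathbf J\mathbf X^\top+\mathbf E$, and put $\nu=L/\eta=L^{26}$. Given $\mathbf X$, the entries of $\mathbf E$ above the diagonal are independent and centred, with sub-exponential norm at most $C/\eta$. The diagonal is bounded. By the scalar and matrix Bernstein inequalities (Tropp, 2012), each of the bounds
$$
\|\mathbf E\|\le\nu\sqrt n,\qquad\max_i|(\mathbf E\mathbf X)_i|\le\nu\sqrt n,\qquad\|\mathbf X^\top\mathbf E\mathbf X\|\le\nu n,\qquad|v^\top\mathbf E\mathbf X|\le\nu n \tag{2}
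$$
fails with probability at most $Cne^{-cL^2}$, where $v\in\{0,1\}^n$ is fixed given $\mathbf X$. Intersections of $2d$ half-spaces cut out at most $n^C$ subsets of the $X_i$, so we may take (2) to hold for the indicators of all these subsets.

With high probability, the eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[c,C]$. Weyl's inequality then shows that $\hat{\boldsymbol\Lambda}$ has sign matrix $\mathbf J$ and diagonal entries of order $n$. Put $\mathbf Z=\hat{\mathbf X}\hat{\boldsymbol\Lambda}^{-1}$ and $\mathbf Q_0=\mathbf J\mathbf X^\top\mathbf Z$, so that $\|\mathbf Z\|\le Cn^{-1/2}$ and $\|\mathbf Q_0\|\le C$. We have
$$
\hat{\mathbf X}=\mathbf A\mathbf Z=\mathbf X\mathbf Q_0+\mathbf E\mathbf Z,\qquad\text{and hence}\qquad\|\mathbf Z-\mathbf X\mathbf Q_0\hat{\boldsymbol\Lambda}^{-1}\|\le C\nu/n .
$$
Since $\mathbf Z^\top\mathbf A\mathbf Z=\mathbf J$, this and (2) give
$$\mathbf Q_0^\top\mathbf J\mathbf Q_0=\mathbf J-\mathbf Z^\top\mathbf E\mathbf Z=\mathbf J+O(\nu^2/n).$$
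The matrix $\mathbf N=\mathbf J\mathbf Q_0^\top\mathbf J\mathbf Q_0$ is within $C\nu^2/n$ of the identity and satisfies $\mathbf N^\top\mathbf J=\mathbf J\mathbf N$. Define $\mathbf N^{-1/2}$ by its power series. Then $\mathbf Q=\mathbf Q_0\mathbf N^{-1/2}$ lies in $\mathbb O(p,q)$ and is within $C\nu^2/n$ of $\mathbf Q_0$. Therefore
$$
\|\hat{\mathbf X}-\mathbf X\mathbf Q-\mathbf E\mathbf X\mathbf Q_0\hat{\boldsymbol\Lambda}^{-1}\|\le C\nu^2n^{-1/2}. \tag{3}
$$
With (2), this proves the first bound.

For a grid cube, the nodes whose $Y_i$ lies in the cube form one of the subsets above. By (2) and (3), their errors sum to $O(\nu^2)$. This subset differs from the group defined by $\hat X_i$ only at nodes whose $X_i$ is within $C\nu^2n^{-1/2}$ of one of $2d$ hyperplanes. The bounded density and the Vapnik–Chervonenkis inequality for slabs show that there are at most $C\nu^2\sqrt n$ such nodes, with high probability and simultaneously for all cubes. Their errors contribute $O(\nu^4)$, and $C\nu^4\le\varepsilon^{-5}$. ∎

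### 6.2 Distribution of the inner products

Let $\varphi$ denote a monomial of degree at most two on $\mathbb R^d$. Let $g_{i,\varphi}$ be the density of the image of the measure $\varphi\,dF$ under $y\mapsto X_i^\top\mathbf Jy$. Write $g_i=g_{i,1}$ and $g=n^{-1}\sum_ig_i$.

These densities are bounded by $C$, because $|X_i|\ge1/M$. Extend $f$ by zero. Translating $\varphi f$ by a vector $v$ changes it by at most $C|v|$ in $L^1$, since $\mathcal X$ is convex and $f$ is Lipschitz there. The densities therefore have versions with total variation at most $C$, which we use.

Put $\ell=\varepsilon^{-9}/n$, and call the sets $[k\ell,(k+1)\ell)$ *fine intervals*. Let $\mathcal A$ be the class of functions $\mathbb R\to[-1,1]$ with total variation at most $\varepsilon/\ell$.

**Lemma 4.** *The following hold with high probability.*

(a) *For all $i$, $\varphi$ and fine intervals $I$,*
$$\Big|\frac1n\sum_j\varphi(X_j)\mathbb 1(t_{ij}\in I)-\int_Ig_{i,\varphi}\Big|\le\varepsilon\ell.$$
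*Moreover, for all $a\in\mathcal A$,*
$$
\Big|\frac1n\sum_ja(t_{ij})\varphi(X_j)-\int a\,g_{i,\varphi}\Big|\le C\varepsilon. \tag{4}
$$

(b) *For all $i$ and fine intervals $I$, at most $C\varepsilon n\ell$ pairs $(i,j)$ with $t_{ij}\in I$ belong to batches numbered at most $2L$.*

(c) *For every $a\in\mathcal A$ there is an $\varepsilon^{-4}$-Lipschitz function $a^\flat:\mathbb R\to[-1,1]$ such that the matrix with entries $(a-a^\flat)(t_{ij})$ has norm at most $C\varepsilon n$.*

(d) *For every $i$ there is an interval $\mathcal I_i\subset\mathcal T$ of length $c$ on which $g_i\ge c$ and $g\ge c$.*

*Proof.* (a) and (b). Condition on $X_i$. Bernstein's inequality bounds each failure probability by $2\exp(-c\varepsilon^2n\ell)=2\exp(-c\varepsilon^{-7})$, and there are $O(n^2)$ cases. The term $j=i$ is negligible.

Given $a\in\mathcal A$, let $a^\circ$ be constant on each of the $O(1/\ell)$ fine intervals meeting $\mathcal T$, equal there to one of the values of $a$, and zero elsewhere. Each row has at most $Cn\ell$ values in a fine interval. Summing the oscillations of $a$ gives
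$$
\max_i\frac1n\sum_j|(a-a^\circ)(t_{ij})|\le C\varepsilon,\qquad\int_{\mathcal T}|a-a^\circ|\le\varepsilon. \tag{5}
$$
The first bound in (a) proves (4) for $a^\circ$, and (5) transfers it to $a$.

(c) Put $N=\varepsilon^{-4}$, and let $a^\flat(t)$ be the mean of $a^\circ$ on $[t-1/N,t+1/N]$. The norm of a symmetric matrix is at most its largest absolute row sum, so by (5) it suffices to treat $B=a^\circ-a^\flat$. By convexity of the norm, we may assume that the steps of $a^\circ$ have values $\pm1$. There are at most $\exp(Cn\varepsilon^9)$ such functions.

Let $T$ be the operator on $L^2(F)$ with kernel $B(x^\top\mathbf Jy)$. For unit vectors $u,v\in L^2(F)$, let $\lambda$ be the image of $u(x)v(y)F(dx)F(dy)$ under $x^\top\mathbf Jy$. The Cauchy–Schwarz inequality, Plancherel's theorem in $\mathbb R^d$ and the bound on $f$ give
$$
|\hat\lambda(\xi)|\le\min(1,C|\xi|^{-d/2})\le C/|\xi| .
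$$
This is where $d\ge2$ is needed. In particular, $\lambda$ has a square-integrable density. Also $|\hat B(\xi)|\le2|\widehat{a^\circ}(\xi)|\min(1,|\xi|/N)$. Parseval's identity now yields
$$
\|T\|\le C\|a^\circ\|_{L^2}\Big\{\int\min(1,\xi^2/N^2)\,\xi^{-2}d\xi\Big\}^{1/2}\le CN^{-1/2}.
$$
The kernel is bounded, so $\operatorname{tr}T^4\le\|T\|^2\operatorname{tr}T^2\le C/N$.

Let $\mathbf B$ have entries $B(t_{ij})/n$. The variable $\operatorname{tr}\mathbf B^4$ has mean at most $\operatorname{tr}T^4+C/n$, and changing one position changes it by at most $C/n$. By the bounded differences inequality, it exceeds $C/N$ with probability at most $\exp(-cn/N^2)=\exp(-cn\varepsilon^8)$. A union bound over the sign patterns gives $\|\mathbf B\|\le CN^{-1/4}=C\varepsilon$.

(d) Let $y_0$ be the centre of the ball in Assumption 1. Slicing that ball shows that $g_j\ge c$ within distance $1/(2M^2)$ of $X_j^\top\mathbf Jy_0$. Take $\mathcal I_i$ to have centre $X_i^\top\mathbf Jy_0$ and radius $1/(4M^2)$. Then $g_j\ge c$ on $\mathcal I_i$ whenever $|X_j-X_i|\le1/(4M^3)$. By convexity, this neighbourhood of $X_i$ has $F$-measure at least $c$. With high probability it contains at least $cn$ positions, for every $i$. ∎

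### 6.3 Proof of Theorem 1

Put $\theta=L^{-12}$, so that $\delta=\theta b$ and $\theta^2=\varepsilon$. We show by induction that the algorithm maintains
$$
\|Y-\tilde X\|_\infty\le\delta,\qquad\|Y-\tilde X\|_{\rm av}\le L^{-5}\delta. \tag{6}
$$
Lemma 3 gives (6) initially. There are at most $L$ rounds, and in each we have $b\le\varepsilon$ and $1/b\le\varepsilon/\ell$.

Condition on the positions and reveal the batches, with their weights, in order. Work on the events of Lemmas 3 and 4, using Lemma 4(b) only for batches already revealed. Given this history, each unused pair enters the next batch independently with probability $\eta$, and its weight is an independent draw from $H(t_{ij})$. The concentration statements below have total conditional failure probability $O(1/n)$ per round.

**Step 1: errors at other nodes nearly cancel.** Put $e_i=Y_i-X'_i$. Recentring replaces the mean error in each large group by that of the pilot. By Lemma 3, this is at most $\varepsilon^{-5}/(\rho^{d+1}n)=\varepsilon\delta_{\min}\le\varepsilon\delta$. Thus
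$$
\|e\|_\infty\le3\delta,\qquad\|e\|_{\rm av}\le2L^{-5}\delta, \tag{7}
$$
and
$$
\Delta_{ij}:=t_{ij}-t'_{ij}=e_i^\top\mathbf JY_j+Y_i^\top\mathbf Je_j+O(\delta^2),\qquad|\Delta_{ij}|\le C\delta\le b/10 . \tag{8}
$$
We claim that, for every $a\in\mathcal A$ and monomial $\varphi$,
$$
\Big\|\Big(\frac1n\sum_ja(t_{ij})\varphi(Y_j)e_j\Big)_{i\le n}\Big\|_{\rm av}\le C\varepsilon\delta. \tag{9}
$$
By Lemma 4(c), replacing $a$ with $a^\flat$ costs $C\varepsilon\delta$. Within a group, the $Y_j$ are at most $C\rho$ apart, so $a^\flat(t_{ij})\varphi(Y_j)$ varies with $j$ by at most $C\varepsilon^{-4}\rho=C\varepsilon$. Large groups therefore contribute $O(\varepsilon\delta)$ to each sum, by the bound on their mean errors. There are at most $C\rho^{-d}$ groups, so the others hold at most $C\rho n$ nodes and contribute $O(\rho\delta)$. This proves (9). By (8) and symmetry, it follows that
$$
\Big|\frac1{n^2}\sum_{i,j}a(t_{ij})\Delta_{ij}\Big|\le C\varepsilon\delta\qquad\text{for all }a\in\mathcal A. \tag{10}
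$$

**Step 2: properties of the selected thresholds.** Let $\bar H_k$ be the average of $H(t_{ij})$ over the pairs defining $\hat H_k$. For a bin with $N\ge N_0$ weights and a fixed half-line, Bernstein's inequality gives
$$|\hat H_k(I)-\bar H_k(I)|\le C\big\{(\bar H_k(I)L/N)^{1/2}+L/N\big\}$$
except with probability $n^{-6}$. Every half-line is bracketed by two of $O(N)$ fixed sets, defined by quantiles of $\bar H_k$, whose masses differ by at most $1/N$. Hence, for all such bins and all half-lines,
$$
|\hat H_k(I)^{1/2}-\bar H_k(I)^{1/2}|\le C(L/N_0)^{1/2}\le n^{-1/2}. \tag{11}
$$

Fix an active $k$. Put $\mathcal W_k=[(k-5)b,(k+5)b]$ and $\mu_k(t)=H(t)(I_k)/z_k$. By (8), the true means in bins $k-6$ and $k+6$ lie on opposite sides of $\mathcal W_k$. Thus $\mathcal W_k\subset\mathcal T$, and on this window $H(t)(I_k)$ is monotone and lies between $\bar H_{k-6}(I_k)$ and $\bar H_{k+6}(I_k)$.

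The number $z_k$ is the product of a difference and a sum of square roots, each at least $\tau$ in magnitude. By (11), the ratio $\{\bar H_{k+6}(I_k)-\bar H_{k-6}(I_k)\}/z_k$ lies in $[\frac12,2]$. Consequently, for $t\in\mathcal W_k$,
$$
\mu_k\text{ is non-decreasing with oscillation at most }2,\qquad|\psi_k|\le\tau^{-2},\qquad\int\psi_k^2\,dH(t)\le2\tau^{-2}. \tag{12}
$$

Bernstein's inequality also shows that a bin holding $N_0$ sampled pairs holds at least $n^2b/(2L)$ pairs in all. Apply this to bin $k+2$. By Lemma 4(b), at least $cn^2b/L$ of its pairs remain unused after batch $2m-1$. By Lemma 4(a), $g$ takes a value of at least $c/L$ somewhere on $\mathcal W_k$.

**Step 3: linearisation.** Now condition on batch $2m-1$. For active $k$, define $\bar\mu_k$ by
$$
\sum_{\text{unused pairs}}\omega_k(t'_{ij})\{\mu_k(t_{ij})-\bar\mu_k\}=0 . \tag{13}
$$
It is an average of values of $\mu_k$ on $\mathcal W_k$, so $|\mu_k-\bar\mu_k|\le2$ there.

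The total weight used in $\bar\psi_k$ has conditional mean at least $cN_0$, and $\tau^2N_0\ge\varepsilon^{-4}$. Apply Bernstein's inequality, with (12), to the numerator and denominator of $\bar\psi_k-\bar\mu_k$. This gives $|\bar\psi_k-\bar\mu_k|\le\varepsilon$ for all active $k$. Each row has at most $2\eta n$ pairs in batch $2m$, and each pair involves boundedly many $k$. Replacing $\bar\psi_k$ by $\bar\mu_k$ thus changes $u_i$ and $\mathbf D_i$ by $O(\varepsilon)$.

After this replacement, each entry of $u_i$ or $\mathbf D_i$ is a sum of independent terms. By (12), both the largest term and the total variance are at most $C/(\eta n\tau^2)=CL\varepsilon^3$. All entries are therefore within $\varepsilon$ of their conditional means. The conditional mean of $u_i$ is
$$\frac1n\sum_{j:\,(i,j)\text{ unused}}\ \sum_k\omega_k(t'_{ij})\{\mu_k(t_{ij})-\bar\mu_k\}X'_j,$$
and that of $\mathbf D_i$ is analogous. The summands are bounded. By Lemma 4(b) and (7), extending the sums to all $j$ and replacing $X'_j$ with $Y_j$ costs $O(\varepsilon)$.

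Define
$$
\zeta_k=\omega_k\,(\mu_k-\bar\mu_k),\qquad a_k=-\dot\omega_k\,(\mu_k-\bar\mu_k),\qquad\zeta=\sum_k\zeta_k,\qquad a=\sum_ka_k .
$$
Each $\zeta_k$ and $a_k$ is supported in $\mathcal W_k$ and has supremum norm and total variation at most $C$. There are $O(1/b)$ active indices, and their windows have bounded overlap. Hence any signed sum of the $\zeta_k$, or of the $a_k$, lies in $C\mathcal A$. Taylor's theorem gives
$$
\omega_k(t'_{ij})\{\mu_k(t_{ij})-\bar\mu_k\}=\zeta_k(t_{ij})+\frac{\Delta_{ij}}b\,a_k(t_{ij})+O(\theta^2)\,\mathbb 1(t_{ij}\in\mathcal W_k). \tag{14}
$$
Only $\omega$ has been differentiated. Similarly, $\dot\omega_k(t'_{ij})=\dot\omega_k(t_{ij})+O(\theta)$. Using (8), we obtain, uniformly in $i$,
$$
\mathbf D_i=\frac1n\sum_ja(t_{ij})Y_jY_j^\top+O(\theta), \tag{15}
$$
$$
u_i=\frac1n\sum_j\zeta(t_{ij})Y_j+\frac{\mathbf D_i\mathbf Je_i+v_i}b+O(\varepsilon),\qquad v_i=\frac1n\sum_ja(t_{ij})Y_j\,(e_j^\top\mathbf JY_i). \tag{16}
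$$

**Step 4: the first term of (16) is small.** We use the following consequence of bounded variation. Let $G$ be $g$ or any $g_{i,\varphi}$, and let $G_k$ be any value it takes on $\mathcal W_k$. If $|\phi_k|\le C$ and $\phi_k$ is supported in $\mathcal W_k$, then
$$
\sum_k\Big|\int\phi_kG-G_k\int\phi_k\Big|\le Cb. \tag{17}
$$
Let $s_k$ be the sign of $\int\zeta_kg$. Multiply (13) by $s_k/n^2$ and sum over $k$. Extend the sum to all pairs at cost $O(\varepsilon)$, and substitute (14). Applying (4) to $\sum_ks_k\zeta_k$ and (10) to $\sum_ks_ka_k$ gives
$$
\sum_k\Big|\int\zeta_kg\Big|\le C\varepsilon .
$$
By Step 2, we may take $G=g$ and $G_k\ge c/L$ in (17). Hence $\sum_k|\int\zeta_k|\le CL\varepsilon$. Now (17) with $G=g_{i,\varphi}$, followed by (4), yields
$$
\max_i\Big|\frac1n\sum_j\zeta(t_{ij})Y_j\Big|\le CL\varepsilon. \tag{18}
$$

**Step 5: contraction.** If the algorithm updates, then $\|\mathbf D_i^{-1}\|\le L^4$ for every $i$. The new error at node $i$ is $-\mathbf J\mathbf D_i^{-1}(bu_i-\mathbf D_i\mathbf Je_i)$. By (16) and (18), its length is at most
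$$
L^4(|v_i|+CL\varepsilon b)=L^4|v_i|+CL^{-7}\delta .
$$
Since $a$ is bounded, (7) gives $\|v\|_\infty\le C\|e\|_{\rm av}\le CL^{-5}\delta$. By (9), $\|v\|_{\rm av}\le C\varepsilon\delta$. The new errors thus have maximum at most $C\delta/L$ and root mean square at most $CL^{-7}\delta$. This proves (6) with $\delta/2$ in place of $\delta$.

If the algorithm stops, $\tilde{\mathbf X}$ and $\delta$ are unchanged. The first inequality of the theorem follows.

**Step 6: the algorithm does not stop early.** Suppose $b>r_n(H)$ and fix $i$. For bins inside $\mathcal I_i$, put $\sigma_k=\sigma((k-\frac12)b,(k+\frac12)b)$. Then $2\tau\le\sigma_k\le1$.

By Lemma 4(a), (b) and (d), before batch $2m-1$ at least $cn^2b$ unused pairs have their true mean in the middle half of each such bin. Their fitted values lie in the bin. Each of these bins therefore receives at least $N_0$ weights.

Call $k$ *good* if all bins $j$ with $|j-k|\le7$ lie in $\mathcal I_i$ and satisfy $\sigma_j\le2\sigma_k$. Start at any bin in the middle half of $\mathcal I_i$. If it is not good, move at most seven places to a bin where $\sigma_j$ is more than twice as large. This can happen at most $L$ times, and $Lb\to0$. Every starting bin is thus within $7L$ places of a good one, so the good bins have total length at least $c/L$.

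Fix a good $k$. The four numbers $\bar H_j(I_k)^{1/2}$, for $j=k-6,k-2,k+2,k+6$, are monotone in $j$. In increasing order, call them $x_-\le y_-\le y_+\le x_+$. The true means in bins $k\pm2$ lie on opposite sides of $V_k$. The choice of $I_k$ and (11), followed by the triangle inequality for $\sigma$, give
$$
y_+-y_-\ge\sigma_k-4n^{-1/2},\qquad x_+-x_-\le\sum_{|j-k|\le7}\sigma_j\le30\sigma_k .
$$
The empirical outer gap is at least $\sigma_k-6n^{-1/2}\ge\tau$, so $k$ is active. Also
$$x_++x_-\le(x_+-x_-)+2y_-\le C(y_++y_-),$$
and hence $y_+^2-y_-^2\ge c(x_+^2-x_-^2)\ge c|z_k|$.

For every active $k$, integration by parts gives
$$
\alpha_k:=\frac1b\int a_k=\int\omega_k\,d\mu_k\in[0,2].
$$
The true means in bins $k\pm2$ lie in the interior of the interval where $\omega_k=1$. For good $k$, it follows that $\alpha_k\ge(y_+^2-y_-^2)/|z_k|\ge c$.

Put $\bar a=\sum_k\alpha_k\mathbb 1_{V_k}\ge0$. Apply (15), (4), and then (17) with $\phi_k=a_k-\alpha_k\mathbb 1_{V_k}$, whose integral is zero. This gives
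$$
\mathbf D_i=\mathbf Q^\top\Big\{\int\bar a(X_i^\top\mathbf Jy)\,yy^\top F(dy)\Big\}\mathbf Q+O(\theta).
$$
By Lemma 4(d), $\bar a(X_i^\top\mathbf Jy)\ge c$ on a set of $F$-measure at least $c/L$. The density is bounded, so for a small constant $c'$ and any unit vector $u$, at least half of this set has $|u^\top y|\ge c'/L$. The smallest eigenvalue of $\mathbf D_i$ is therefore at least $cL^{-3}-C\theta>L^{-4}$.

The algorithm can thus end only with $\delta<\delta_{\min}=L^{c_d}/n$ or with $\delta\le b\le r_n(H)$. This proves the second inequality. The statement about inner products follows from $t_{ij}=Y_i^\top\mathbf JY_j$ and $|Y_i|\le C$. ∎

### 6.4 Proof of Lemma 1

The weights have bounded second moments, so the Cauchy–Schwarz inequality gives $|t-t'|\le Ch(t,t')$. By (1), $\delta_n:=\delta_n(H)\le Cn^{-1/2}$. We may assume $\delta_n>0$.

Fix a vector $v$ of length $\delta_n/(2M)$. With high probability, $\max_{j\ge2}|v^\top\mathbf JX_j|\ge2c\delta_n$ for a suitable $c$. Condition on such $X_2,\dots,X_n$, and let $\pi(x)$ be the probability of the event in the lemma given $X_1=x$.

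Suppose $x$ and $x+v$ lie in $\mathcal X$. The two laws of $\mathbf W$ differ in $n-1$ independent entries, each with $\beta\le1/n$. Their densities $P_0,P_1$ satisfy $\int\sqrt{P_0P_1}\ge e^{-1}$. No estimate has error below $c\delta_n$ under both, so
$$
\pi(x)+\pi(x+v)\ge\int\min(P_0,P_1)\ge\tfrac12\Big(\int\sqrt{P_0P_1}\Big)^2\ge\tfrac12e^{-2}.
$$
Integrate against $\min\{f(x),f(x+v)\}$, whose total mass tends to one. This gives $\int\pi\,dF\ge e^{-2}/4-o(1)$, and $e^{-2}/4>1/30$. ∎

### 6.5 Proof of Lemma 2

For part 1, let $t<t'$ and put $U=(1-\sqrt{p_{t'}/p_t})_+$ on $\{p_t>0\}$. Fix $y\in(0,1]$. If $U(w')\ge y$, monotone likelihood ratio gives $p_{t'}(w)\le(1-y)^2p_t(w)$ for all $w\le w'$. Hence
$$\sigma\ge y\,H(t)\{(-\infty,w']\}^{1/2}.$$
Taking the supremum over such $w'$ gives $H(t)(U\ge y)\le\sigma^2/y^2$. It follows that
$$
\int_{p_t>p_{t'}}(\sqrt{p_t}-\sqrt{p_{t'}})^2=\int U^2\,dH(t)\le\int_0^12y\min(1,\sigma^2/y^2)\,dy=\sigma^2\log(e/\sigma^2).
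$$
The region $p_{t'}>p_t$ is treated in the same way, using upper half-lines.

For part 2, put $A(s,t)=\int\sqrt{p_sp_t}$. For $s<t$ and $w<w'$, the quantity
$$K_{s,t}(w,w')=\sqrt{p_s(w)p_t(w')}-\sqrt{p_s(w')p_t(w)}$$
is non-negative. Expanding the product gives
$$
A(t_1,t_2)A(t_2,t_3)-A(t_1,t_3)A(t_2,t_2)=\iint_{w<w'}K_{t_1,t_2}K_{t_2,t_3}\ge0 .
$$
Since $A(t_2,t_2)=1$, taking logarithms proves the claim. ∎

### 6.6 Proof of Theorem 2

Constants may now depend on $H$. By Lemma 2(2), $\beta(t,t')$ cannot decrease when the interval $[t,t']$ is enlarged.

Choose $s<s'$ with $\beta(s,s')<\infty$, and divide $[s,s']$ into $N$ equal parts. One part has $\beta\le\beta(s,s')/N$. By homogeneity and (1), all intervals of that length have $\beta\le C/N$ when $N$ is large, and so do all shorter intervals. Taking $N$ to be a large multiple of $n$ gives $\delta_n\ge c/n$. The upper bound on $\delta_n$ was proved in Section 6.4.

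By the definition of $\delta_n$, some interval of length at most $2\delta_n$ has $\mathrm{Ch}>1/n$, and hence $\beta>1/(2n)$. Enlarge it to length $2\delta_n$. Homogeneity and (1) show that every interval of this length has $\beta\ge c/n$.

Now take $N=\lceil L^{102}\rceil$. If $|t-t'|\ge2N\delta_n$, superadditivity gives $\beta(t,t')\ge cN/n$, so $h(t,t')^2\ge cL^{102}/n$. If $\sigma(t,t')^2$ were below $L^{100}/n$, Lemma 2(1) would give $h(t,t')^2\le2L^{101}/n$, a contradiction. Thus $r_n(H)\le2N\delta_n$. The result follows from Theorem 1, since $1/n\le C\delta_n$ and $c_d>102$. ∎

### 6.7 Proof of Theorem 3

On $\mathcal P_\gamma(M)$ we have $r_n(H)\le(ML^{100}/n)^{1/\gamma}\le ML^{100}\chi_n$ for large $n$. Theorem 1 proves part 1.

For part 2, we may assume $p\ge1$, replacing $\mathbf W$ with $-\mathbf W$ if necessary. Let $F$ be uniform on a small ball around the first coordinate vector, so that $\mathcal T\subset(0,\infty)$. Let $\Gamma$ have the Gamma distribution with shape $\gamma$ and scale one.

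If $\gamma=2$, take $H(t)=N(t,1)$. Then $\sigma(t,t')\ge c|t-t'|$ on $\mathcal T$ and $\delta_n\ge cn^{-1/2}$, so Lemma 1 applies.

If $1\le\gamma<2$, let $H(t)$ be the law of $t+\Gamma-\gamma$. Thresholding at the larger of the two lower endpoints gives $\sigma(t,t+x)^2\ge P(\Gamma<x)\ge cx^\gamma$ on $\mathcal T$. Let $\phi$ be the square root of the Gamma density. For $0<x\le1$,
$$
h(t,t+x)^2\le2P(\Gamma\le2x)+x^2\int_x^\infty\phi'(w)^2\,dw\le Cx^\gamma .
$$
Hence $\delta_n\ge cn^{-1/\gamma}$, and Lemma 1 again applies.

If $\gamma<1$, let $G$ be the law of $\xi=(1+\Gamma)/(1+\gamma)$, which has mean one. Choose a bounded function $\phi$ with $\int\phi\,dG=0$ and $\int\xi\phi(\xi)\,G(d\xi)=1$, and put $G'=(1+\phi/n)G$. Generate $W_{ij}=t_{ij}\xi_{ij}$, where the independent $\xi_{ij}$ all have law $G$ or all have law $G'$.

The second case is an instance of Definition 1 with positions $(1+1/n)^{1/2}X_i$ and mean-one multiplicative noise $\xi_{ij}/(1+1/n)$. Thresholding at the lower endpoint shows that both models lie in $\mathcal P_\gamma(M)$ for a fixed large $M$.

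Given the $X_i$, the two laws of each weight have squared Hellinger distance at most $C/n^2$. The two densities of $\mathbf W$ therefore satisfy $\int\min(P_0,P_1)\ge c$. Their mean matrices differ by at least $c/n$ in every off-diagonal entry. Any estimator thus has error at least $c/(2n)$ with probability at least $c/2$ under one of the two models. ∎
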